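# NP-Hardness of Estimating One Damping Parameter in Planar Oscillators that the Input Can Destabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of least-squares parameter estimation when the differential equation is fixed and only the experimental record grows. The model is planar and polynomial, has one additive input and one unknown parameter, and responds boundedly to bounded inputs. Its rest state is an observable, globally attracting focus whose decay rate has nonzero derivative in the parameter. Call a parameter value *sensitive* if admissible inputs can make the derivative of the state with respect to the initial condition arbitrarily large. We prove that for every such model with a sensitive value, locating a near-optimal parameter is NP-hard, even when the permitted error is almost half the diameter of the sensitive set. No genericity assumption is needed. The hard records are sparsely sampled and almost noise-free, and use a worst-case input with three levels. Under an additional controllability condition, estimation near rest takes polynomial time at all input amplitudes below the onset of sensitivity. Finally, for the Duffing oscillator and the FitzHugh–Nagumo neuron at sufficient input amplitude, we show that no polynomial-time method has a smaller worst-case error than the midpoint of the parameter interval, unless P = NP.

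## 1 Introduction

A model derived from physical laws usually has a known form and a few unknown coefficients. These are found by exciting the system and fitting its response. Specifically, consider

$$\dot x(t)=f(x(t),\theta)+b\,u(t),\qquad y(t)=g(x(t)),\tag{1}$$

where the input $u$ is known, and let $\phi(t,x,\theta)$ be the solution with initial state $x$. Given measurements $y_i$ at times $t_i$, the least-squares problem is

$$\min_{x\in X,\ \theta\in\Theta}L_{ls}(x,\theta),\qquad L_{ls}(x,\theta)=\frac1{2N_s}\sum_{i=1}^{N_s}\big(y_i-g(\phi(t_i,x,\theta))\big)^2 .\tag{2}$$

Talitckii and Peet [1] use the Picard operator to attack Problem (2) when the data are sparse, noisy and partial. Their convergence theorem assumes strong convexity. They expect this assumption to fail for most nonlinear models, and in their tumor growth example the algorithm misses the global optimum. It is natural to ask whether a better method could carry a global guarantee, at least for small models with very few parameters.

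The usual evidence against such a method concerns the shape of the loss. Chaotic models have extremely irregular likelihoods [2]. Ribeiro et al. [3] showed that the Lipschitz constant of the loss stays bounded for contractive models, but can otherwise grow exponentially with the horizon. Such results explain why local descent and grid search fail. They do not exclude an algorithm that makes better use of the dynamics.

In this paper, we exclude every polynomial-time algorithm, unless P = NP. Two states and one parameter suffice, and the model is not designed for the purpose. Among underdamped planar models satisfying the assumptions of Sec. 2, **every** model whose input can produce unbounded sensitivity is NP-hard to fit. The difficulty concerns the leading digit of the parameter: the record can single out one of two distant values, yet deciding which one is intractable.

The proof uses the input to make the model compute. As $\theta$ ranges over a tiny interval, the corresponding states form a short arc. Suitable inputs stretch and fold this arc, and each fold applies a prescribed quadratic polynomial with exponentially small error. Compositions of quadratics then test congruences on a rescaled copy of $\theta$, and these congruences encode a Boolean formula.

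Note that hardness of identification is known in other settings. Cubitt, Eisert and Wolf [4] proved that recovering a Markovian generator from snapshots is NP-hard, with a state dimension that grows with the instance. Specially constructed smooth systems and polynomial ODEs can simulate Turing machines [5,6]. Rojas and Yampolsky [7] found quadratic maps whose attractors are hard to compute. None of these results addresses the fitting of a prescribed model. We borrow three ideas from elsewhere:

- Rescaled return maps near a homoclinic tangency approach the quadratic family [8].
- Satisfiability can be encoded by congruences [9] and by Chebyshev polynomials [10].
- An algorithm that selects a satisfiable formula from a pair can decide satisfiability [11].

In contrast to this work, we must obtain the required operations from an arbitrary sensitive model, using only three input levels. The results are stated in Sec. 2. In Sec. 3, we show that sensitivity and boundedness force the flow to stretch and bend. In Sec. 4, we turn these effects into quadratic maps. Sec. 5 proves hardness and Sec. 6 proves the converse. Sec. 7 treats the Duffing and FitzHugh–Nagumo models.

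### Notation

Norms are Euclidean, and $v^\perp$ is $v$ rotated by $\pi/2$. For a fixed amplitude $U$, a *word* is a measurable input $w:[0,|w|]\to[-U,U]$, and $\Phi_w(x,\theta)$ is the state it produces from $x$. A *wait* is a zero word, written $0_\tau$ if its length is $\tau$. A word is *digital with clock $1/q$* if it consists of intervals of length $1/q$ on each of which it equals $-U$, $0$ or $U$. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on the problem instance.

## 2 Formulating the Estimation Problem for a Fixed Model

Throughout, $x\in\mathbb R^2$, the signals $u,y$ are scalar, and $b\ne0$. The functions $f,g$ are polynomials, and all coefficients are real algebraic numbers. We fix a rational $U>0$, a nondegenerate compact interval $\Theta$ with rational endpoints, and a compact rational box $X\ni0$, possibly $X=\{0\}$. Let $J(\theta)=\partial_xf(0,\theta)$. We make two standing assumptions.

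**(A1)** For $u=0$ and each $\theta\in\Theta$, the origin is a globally asymptotically stable equilibrium. The eigenvalues of $J(\theta)$ are $-\alpha(\theta)\pm i\omega(\theta)$, with $\alpha,\omega>0$ and $\alpha'(\theta)\ne0$. Moreover, $g(0)=0$ and $\nabla g(0)\ne0$.

**(A2)** For every input bound and every bounded set of initial states, solutions are bounded uniformly in $t\ge0$, $u$ and $\theta\in\Theta$.

A *record* consists of a digital input, sampling times on its clock, and rational measurements. The input is written with one symbol per clock period, and $q$ is written in unary. The size of a record is its bit length plus $\max_i|y_i|$. In particular, the duration of an experiment is at most the size of its record.

**Definition 1.** Problem $\mathrm{LS}(d)$ is as follows. Given a record and a tolerance $\epsilon$, with $1/\epsilon$ an integer in unary, return $\hat\theta$ such that $|\hat\theta-\theta|\le d$ for some $(x,\theta)\in X\times\Theta$ with $L_{ls}(x,\theta)\le\min L_{ls}+\epsilon$.

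**Definition 2.** The *sensitive set* is
$$S_U=\{\theta\in\Theta:\ \sup\nolimits_w\|\partial_x\Phi_w(0,\theta)\|=\infty\}.$$

For example, $\theta\in S_U$ if an input can steer the model from rest onto an exponentially unstable equilibrium or periodic orbit. By Lem. 7 below, $S_U$ is open in $\Theta$, so it has positive diameter whenever it is nonempty.

**Theorem 3.** *Suppose (A1) and (A2) hold, $S_U\neq\emptyset$, and $0\le d<\frac12\operatorname{diam}S_U$. If $\mathrm{LS}(d)$ can be solved in polynomial time, then P = NP. This remains true for instances in which all $y_i=0$ and $\min L_{ls}\le\epsilon$.*

If $S_U=\Theta$, the range of $d$ is sharp, since the midpoint of $\Theta$ solves $\mathrm{LS}(\frac12\operatorname{diam}\Theta)$.

The obstruction is not specific to least squares. Suppose $y_i=g(\phi(t_i,0,\theta^*))+m_i$, with independent Gaussian errors $m_i$ of mean zero and known variance $\sigma^2$. Call the experiment *$\delta$-informative* if
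$$\frac1{N_s}\sum_i\big(g(\phi(t_i,x,\theta))-g(\phi(t_i,0,\theta^*))\big)^2\ge400\,\sigma^2$$
for all $(x,\theta)\in X\times\Theta$ with $|\theta-\theta^*|>\delta$.

**Theorem 4.** *Suppose the conditions of Thm. 3 hold, and fix $\delta>0$. On every $\delta$-informative experiment, the global least-squares estimate is within $\delta$ of $\theta^*$ with probability at least $0.99$. Unless NP = RP, no randomized polynomial-time estimator is within $d$ of $\theta^*$ with probability at least $2/3$ on all such experiments.*

For the converse, let $U_*=\inf\{U:S_U\ne\emptyset\}$. Thm. 3 applies for every $U>U_*$.

**Theorem 5.** *Suppose (A1) and (A2) hold, and $\det[\,b\ \ \partial_xf(x,\theta)b\,]\neq0$ for all $x,\theta$. Then $U_*\in(0,\infty]$. Suppose also that $U<U_*$ and that, for every $\theta$, each point of $X$ is reachable from $0$ with amplitude $U$. Then $\mathrm{LS}(0)$ can be solved in polynomial time.*

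The condition on $X$ holds for all sufficiently small boxes.

The proofs use the following standard facts, which are verified in Appendix A. Let $K$ be a closed ball containing all solutions that start in $X$ or in the unit disc.

**Lemma 6.**

a) *If $0<c<\alpha(\theta_0)<c'$, then for $x\in K$, $\tau\ge0$ and $\theta$ near $\theta_0$,*
$$C^{-1}e^{-c'\tau}\|x\|\le\|\Phi_{0_\tau}(x,\theta)\|\le Ce^{-c\tau}\|x\|.$$
*For small $c$, the upper bound holds on all of $\Theta$.*

b) *There are rational $\tau_0,r_1>0$ such that $|g(x)|+|g(\Phi_{0_{\tau_0}}(x,\theta))|\asymp\|x\|$ for $\|x\|\le r_1$ and $\theta\in\Theta$.*

c) *A word of bounded length can be replaced by a digital word with clock $1/q$, changing $\Phi_w$ by $O(1/q)$ in $C^2(K\times\Theta)$.*

d) *Consider either finitely many copies of (1), with distinct parameters and a common input, or (1) together with its equation for $\partial_\theta\phi$. Any two states sufficiently near the origin can be joined in unit time by an input with values in $(-U,U)$ that is constant on a fixed number of equal subintervals.*

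e) *On $K\times\Theta$, the map $\Phi_w$ and its first two derivatives have Lipschitz constants at most $e^{C(1+|w|)}$, and $\|\Phi_w(x,\theta)-\Phi_w(x',\theta)\|\ge e^{-C|w|}\|x-x'\|$. For digital $w$, the map and these derivatives can be evaluated in time polynomial in the size of $w$ and the number of digits required.*

By part d) and compactness, there is a disc $\mathcal B=\{\|x\|\le r_0\}$, with $r_0\le1$, any two points of which can be joined in unit time for each $\theta$. By part a), every point of $K$ can then be steered to $0$ within a fixed time $T_0$.

## 3 Stretching and Bending Properties of Sensitive Models

In this section, we extract the elementary operations of our construction from Definition 2. Two degeneracies could prevent folding: the flow might preserve angles, or it might preserve straight lines. We show that neither is compatible with bounded solutions and unbounded sensitivity.

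For fixed $\theta$, a *loop* is a word with $\Phi_w(0,\theta)=0$. Its *matrix* is $\partial_x\Phi_w(0,\theta)$, which has positive determinant.

**Lemma 7.** *There is a constant $C_*$, independent of $\theta$, such that $\theta\in S_U$ if and only if $\|\partial_x\Phi_w(0,\theta)\|>C_*$ for some word $w$. Hence $S_U$ is open in $\Theta$. If $\theta\in S_U$, some loop has a matrix $M_*$ with eigenvalues $\Lambda_1>\max\{1,\Lambda_2\}$ and $\Lambda_2>0$.*

**Proof.** Use linear coordinates, continuous in $\theta$, in which $e^{J\tau}$ is $e^{-\alpha\tau}$ times a rotation through $\omega\tau$. Every word extends to a loop within time $T_0$. Thus, for large $C_*$, a word as in the statement gives a loop whose matrix $M$ has norm greater than $e^{2\pi\alpha/\omega}$.

Write $M$ as a rotation times a positive definite matrix $\Sigma$. Appending a wait of length $\tau<2\pi/\omega$ cancels the rotation and gives the matrix $M_*=e^{-\alpha\tau}\Sigma$, which has an eigenvalue greater than $1$. Repeating this loop shows that $\theta\in S_U$. The reverse implication is immediate.

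The last claim follows unless every such $M$ is conformal. Suppose this is the case. Then $M_*=\Lambda_1I$. Composing an arbitrary loop with many repetitions of this one shows that *all* loop matrices are conformal.

Let $F$ be the state map of the loop with matrix $M_*$. For $p\in\mathcal B$, we may steer $0$ to $p$, apply $F^k$, and return to $0$. The first and last steps take bounded time, and the whole word has a conformal matrix. Hence $\|DF^k(p)\|^2\le C\det DF^k(p)$. Since $F^k$ is injective,
$$\int_{\mathcal B}\|DF^k\|^2\le C\operatorname{area}(K)\quad\text{for all }k.\tag3$$

We now use the classical length–area argument. The origin is a repelling fixed point of $F$. So there is $r_2>0$ such that, for each $r>0$ and all large $k$, the image under $F^k$ of the disc of radius $r$ contains the disc of radius $r_2$. Every circle about $0$ with radius in $[r,r_0]$ then has an image of length at least $2\pi r_2$. By the Cauchy–Schwarz inequality on these circles, the integral in (3) is at least $2\pi r_2^2\log(r_0/r)$. This is a contradiction for small $r$. ∎

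**Lemma 8.** *Let $\theta_0\in S_U$, $p\in\mathcal B$ and $C>0$. At the parameter $\theta_0$, the following hold.*

a) *For each unit vector $v$, some word takes $p$ to $0$ with a derivative $D$ for which $\mu:=\|Dv\|$ and $\Lambda:=\det D/\mu$ satisfy $\Lambda>4$ and $\mu\Lambda^3<1$.*

b) *Some loop satisfies $\|\partial_\theta\Phi_w(0,\theta_0)\|>C$.*

c) *For each regular $C^2$ curve through $p$, some word takes $p$ to $0$ and gives the image curve a curvature greater than $C$ there.*

**Proof. a)** Choose $\varrho<1$ with $\varrho\Lambda_1>1>\varrho^2\Lambda_1\Lambda_2$. Repeat the loop of Lem. 7 $k$ times and then wait until $e^{-\alpha\tau}=\varrho^k$. The resulting matrices $M^{(k)}$ have norms tending to infinity and determinants tending to zero. Their singular values therefore tend to $\infty$ and $0$.

Steer $p$ to $0$, with derivative $E$, wait for $\tau\in[0,\pi/\omega]$, and apply this loop. Then $D=M^{(k)}e^{J\tau}E$. As $\tau$ varies, $e^{J\tau}Ev$ passes through every direction up to sign, while its norm and $\det(e^{J\tau}E)$ remain $\asymp1$. So $\Lambda$ takes values comparable to each singular value of $M^{(k)}$. For large $k$, some $\tau$ gives $\Lambda=5$, and then $\mu=\det D/5$ is as small as we wish.

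**b)** By Lem. 6d), some loop has parameter derivative $\nu\ne0$. A wait changes this derivative to $e^{J\tau}\nu$. Appending the loop of Lem. 7 acts on parameter derivatives by $z\mapsto M_*z+\text{const}$. Let $l$ be a left eigenvector of $M_*$ for $\Lambda_1$. Under repetition, $l^Tz$ diverges unless it starts at one particular value. Since $l^Te^{J\tau}\nu$ is not constant in $\tau$, that value can be avoided.

**c)** A stable focus has no resonances. By Poincaré's linearization theorem [12], there is an analytic map $H$ near $0$ with $H(0)=0$, $DH(0)=I$ and $H\circ\Phi_{0_\tau}=e^{J\tau}H$. This identity extends $H$ to an injective local diffeomorphism on $\mathbb R^2$. Call a curve *flat* at a point if its image under $H$ has zero curvature there.

Suppose every word makes the given curve flat at the image of $p$. By steering to $0$, waiting, and steering again, we can move the curve to any point of $\mathcal B$ with any tangent direction. The moved curve is flat, and so are all its later images. Flat curves with the same point and tangent agree to second order. Hence every word preserves flatness at every point of $\mathcal B$.

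It follows that $H\circ\Phi_w\circ H^{-1}$ maps segments to segments on a fixed disc $\{\|z\|<r\}\subset H(\mathcal B)$. A continuous injective map of a disc with this property is projective [13]. For a loop with matrix $M$, it therefore has the form
$$z\mapsto Mz/(1+l^Tz).$$
The denominator does not vanish on the disc, so it is at most $2$ there. The image lies in $H(K)$, so $\|M\|\le2\max_K\|H\|/r$ for all loops. This contradicts Lem. 7.

Thus some image of the curve is not flat. A further wait of length $\tau$ brings the marked point toward $0$ and multiplies the curvature in the coordinates $H$ by a factor $\asymp e^{\alpha\tau}$. Both $H^{-1}$ near $0$ and the final unit-time steering map have bounded second derivatives and bounded inverse derivatives. The final curvature therefore tends to infinity with $\tau$. ∎

## 4 Computing Quadratic Maps with a Three-Level Input

We now use Lem. 8 to perform arithmetic on the parameter. A digital input cannot place the state exactly. We therefore simulate a reference point and direction, and choose each successive word according to where they actually land.

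Fix a rational $\theta_0\in S_U$ in the interior of $\Theta$, and write $\vartheta=\theta-\theta_0$.

### 4.1 Runs of Stretch Gates

In Lem. 8, relax the requirement that the endpoint be $0$ to the requirement that its norm be less than $r_0/2$. All conditions are then open. By compactness and Lem. 6c), there is a finite list of digital words, called *stretch gates*, such that for every $p\in\mathcal B$ and unit vector $v$, one of them satisfies Lem. 8a) with a uniform margin.

A *run* from $(p_0,v_0)$ repeatedly selects a gate $w_j$ suited to $(p_j,v_j)$ and sets
$$p_{j+1}=\Phi_{w_j}(p_j,\theta_0),\qquad v_{j+1}=\partial_x\Phi_{w_j}(p_j,\theta_0)v_j/\mu_j.$$
Write a nearby state, evolving with parameter $\theta$, as $p_j+a_jv_j^\perp+e_jv_j$. Let $z_j=|a_j|+|e_j|+|\vartheta|$. For $z_j\le1$, Taylor's theorem gives

$$a_{j+1}=\Lambda_ja_j+h_j\vartheta+\gamma_je_j^2+O\big((|a_j|+|\vartheta|)z_j+|e_j|^3\big),\tag4$$
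$$e_{j+1}=\beta_ja_j+\mu_je_j+O\big(a_j^2+e_j^2+|\vartheta|\big).\tag5$$

From here on, $\Lambda_j$ and $\mu_j$ are the quantities of Lem. 8a) at step $j$. Since the list is finite, there is $C_0$ with
$$4<\Lambda_j\le C_0,\qquad C_0^{-1}\le\mu_j<\Lambda_j^{-3},\qquad |h_j|,|\gamma_j|,|\beta_j|\le C_0.$$
Set $L_k=\prod_{j<k}\Lambda_j$ and $\bar h_k=\sum_{j<k}h_j/L_{j+1}$, so that $|\bar h_k|\le C_0$.

**Lemma 9.** *There is $c_1>0$ such that the following hold for every run. All constants depend only on the stretch gates.*

a) *If $L_kz_0\le c_1$, then $z_k=O(L_kz_0)$ and*
$$a_k/L_k=a_0+\bar h_k\vartheta+O(L_kz_0^2).$$

b) *The run determines polynomials $\Pi_k(a)=\chi_ka+\psi_ka^2$ with bounded coefficients such that, if $z_j\le c_1$ for $j<k$, then*
$$|e_k-\Pi_k(a_k)|\le L_k^{-2}|e_0|+O\big(\max\nolimits_{j<k}|a_j|^3+|\vartheta|\big).$$

**Proof. a)** Assume inductively that $z_j\le ZL_jz_0$ for $j<k$, where $Z\geq1$ and $Z^2c_1\le1$. By (4),
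$$a_{j+1}=\Lambda_ja_j+h_j\vartheta+O(Z^2L_j^2z_0^2).$$
Divide by $L_{j+1}$ and sum. Since $L_j$ grows geometrically, this gives the stated formula with error $O(Z^2L_kz_0^2)$. In particular, $|a_j|\le CL_jz_0$ for $j\le k$, with $C$ independent of $Z$. Eqn. (5) then gives $|e_k|\le(C+Z/64)L_{k-1}z_0$. The induction closes if $Z$ is a sufficiently large constant.

**b)** Let $e=\Pi_j(a)$ be the second-order expansion of the $j$-th image of the line $e_0=0$ at $\vartheta=0$. By (4) and (5),
$$\chi_{j+1}=(\beta_j+\mu_j\chi_j)/\Lambda_j,\qquad \psi_{j+1}=(\mu_j\psi_j+O(1))/\Lambda_j^2,$$
so the coefficients are bounded.

Put $\Delta_j=e_j-\Pi_j(a_j)$, and regard $\Delta_{j+1}$ as a function of $(a_j,\Delta_j,\vartheta)$. It is $O(|a_j|^3)$ when $\Delta_j=\vartheta=0$, and its derivative in $\Delta_j$ at the origin is $\mu_j$. For small $c_1$, therefore,
$$|\Delta_{j+1}|\le2\mu_j|\Delta_j|+O(|a_j|^3+|\vartheta|).$$
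The claim follows because $2\mu_j\le\Lambda_j^{-2}\le1/16$. ∎

### 4.2 Storing and Folding

Lem. 9b) says that a run presses nearby states onto a parabola. We use position along this parabola as a register. Let $s>0$ be small and let $I_s=[\theta_0-s^3,\theta_0+s^3]$.

**Definition 10.** A word $w$ *stores* a function $\zeta:I_s\to[-2,2]$ if there are $p,\mathbf t,\mathbf n\in\mathbb R^2$ with
$$\|p\|\le\tfrac34r_0,\qquad s/C_1\le\|\mathbf t\|\le C_1s,\qquad\|\mathbf n\|\le C_1\|\mathbf t\|^2,$$
such that $\|\Phi_w(0,\theta)-p-\mathbf t\,\zeta(\theta)-\mathbf n\,\zeta(\theta)^2\|\le s^{5/2}$ on $I_s$.

We fix $C_1$ through the following observation. Suppose a word ends with a run for which $e_k=\Pi_k(a_k)+O(s^3)$ on $I_s$, and suppose that
$$\zeta=a_k/\lambda+B\in[-2,2],\qquad |B|\le1,\qquad \frac{s}{100C_0}\le|\lambda|\le100C_0s.\tag6$$
Substitute $a_k=\lambda(\zeta-B)$ into $p_k+a_kv_k^\perp+\Pi_k(a_k)v_k$. For small $s$, this shows that the word stores $\zeta$, with a constant $C_1$ that depends only on the stretch gates.

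Next, fix a digital *seed* from Lem. 8b), whose parameter derivative $\nu$ has $\|\nu\|>2C_0$. By Lem. 8c) and compactness, also fix a finite list of digital *bend gates*. For any curve through a point of $\mathcal B$ with curvature at most $3C_1$ there, one of these makes the curvature exceed $4C_0$, with a uniform margin. Constants below may depend on all of these choices, and $s$ is taken sufficiently small afterwards.

**Lemma 11.** *If $s\le A\le\frac12$ and $|B|\le\frac12$, some digital word of length $O(\log(1/s))$ stores a function within $s^{1/3}$ of $A\vartheta/s^3+B$.*

**Proof.** Apply the seed and start a run at its endpoint, with $v_0^\perp=\nu/\|\nu\|$. Then $a_0=\|\nu\|\vartheta+O(\vartheta^2)$ and $e_0=O(\vartheta^2)$. Put $\nu_k=\|\nu\|+\bar h_k$, which lies between $\frac12\|\nu\|$ and $\frac32\|\nu\|$. While $L_k|\vartheta|$ is small, Lem. 9a) gives
$$a_k=L_k\nu_k\vartheta+O(L_k^2\vartheta^2),\qquad z_k=O(L_k|\vartheta|).\tag7$$
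Stop when $\lambda:=L_k\nu_ks^3/A$ first reaches $s$. Then $\lambda\le3C_0s$ and $L_k|\vartheta|=O(s)$ on $I_s$. Thus $a_k/\lambda=A\vartheta/s^3+O(s)$. Lem. 9b) and (6) complete the proof. ∎

The next lemma is the central step. Its conclusion has the same constant $C_1$ as its hypothesis, so it can be applied repeatedly.

**Lemma 12.** *Let $Q(\zeta)=A(\zeta-\zeta_*)^2+B$, where $\frac1{16}\le|A|\le2$, $|\zeta_*|\le2$ and $|B|\le1$. Suppose $w$ stores $\zeta$ and $|Q(\zeta)|\le\frac32$ on $I_s$. Then $w$ can be extended by a digital word of length $O(\log(1/s))$ to store a function within $s^{1/3}$ of $Q(\zeta)$.*

**Proof.** We bend the parabola, contract its tangent at $\zeta_*$, and amplify the quadratic term that remains.

**Bending.** At $\zeta_*$, the parabola of Definition 10 lies in $\mathcal B$ and has curvature at most $3C_1$. Apply a suitable bend gate. Start a run at the image of this point, with $v_0$ tangent to the image curve. Writing $\tilde\zeta=\zeta(\theta)-\zeta_*$, we have
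$$e_0=\ell\tilde\zeta+O(s^2),\qquad a_0=\kappa\ell^2\tilde\zeta^2+O(s^{5/2}).$$
Here $\ell\asymp s$, and $2|\kappa|$ is the new curvature, so $2C_0\le|\kappa|\le C$. Define
$$M_j=\prod_{i<j}\mu_i,\qquad\kappa_j=\kappa+\sum_{i<j}\gamma_iM_i^2/L_{i+1}.$$
Then $|\kappa_j-\kappa|\le C_0\le|\kappa|/2$. Stop at the first $k$ with $L_k|\kappa_k|\ell^2\ge s$. This quantity is then at most $3C_0s$. Hence $L_k\asymp1/s$ and $k=O(\log(1/s))$.

**Amplifying.** We show by induction that, for $j\le k$,
$$|a_j|+|e_j-M_je_0|\le L_js^{1.9}.\tag8$$
This holds at $j=0$. Suppose it holds for all indices $i\le j$, where $j<k$. For these indices, $z_i=O(s^{0.9})$ and $e_i^2=M_i^2\ell^2\tilde\zeta^2+O(L_is^{2.8})$. Eqn. (4) becomes
$$a_{i+1}=\Lambda_ia_i+\gamma_iM_i^2\ell^2\tilde\zeta^2+O(L_is^{2.7}).$$
Divide by $L_{i+1}$ and sum. Since $ks^{2.7}=O(s^{5/2})$,
$$a_i/L_i=\kappa_i\ell^2\tilde\zeta^2+O(s^{5/2})\qquad(i\le j+1).\tag9$$
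In particular, $a_i=O(L_is^2)$. Eqn. (5) now gives
$$e_{j+1}-M_{j+1}e_0=\mu_j(e_j-M_je_0)+O(L_js^2).$$
For small $s$, these estimates prove (8) at $j+1$.

**Storing.** Throughout the run, $a_j=O(s)$. Also $L_k^{-2}|e_0|=O(s^3)$, so Lem. 9b) gives $e_k=\Pi_k(a_k)+O(s^3)$. Take $\lambda=L_k\kappa_k\ell^2/A$. By (9),
$$a_k/\lambda+B=Q(\zeta)+O(s^{1/2}),$$
and (6) applies. ∎

These constructions are efficient. The gates form a fixed finite list, and the margins allow them to be selected from approximate data. The stopping tests need only be accurate to a factor of two. All reference points, frames and coefficients are obtained by Lem. 6e) and elementary operations, each of which magnifies numerical errors by at most $s^{-O(1)}$. A word that performs $n$ folds can therefore be computed in time polynomial in $n$ and $\log(1/s)$.

## 5 NP-Hardness of Parameter Estimation

In this section, we first encode one formula near one parameter value. We then place two formulas at distant values in a single record, so that even a coarse estimate reveals which formula is satisfiable.

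### 5.1 Encoding One Formula

**Proposition 13.** *Let $\theta_0$ be as in Sec. 4. There is $C_2\geq1$ such that the following holds for every sufficiently small fixed $\rho>0$. Given a 3-CNF formula $\Psi$ and $\eta\in(0,1)$, one can compute digital words $w_i$ on a fixed clock and points $p_i\in\mathcal B$, in time polynomial in $|\Psi|$ and $\log(1/\eta)$, with these properties.*

a) *If $\Psi$ is satisfiable, some $\theta$ with $|\theta-\theta_0|\le\eta$ has $\|\Phi_{w_i}(0,\theta)-p_i\|\le\eta$ for all $i$.*

b) *If $\Psi$ is unsatisfiable, every $\theta$ with $|\theta-\theta_0|\le\rho$ has $\rho/C_2\le\|\Phi_{w_i}(0,\theta)-p_i\|\le C_2\rho$ for some $i$.*

**Proof. Congruences.** Let an integer $m$ make the $j$-th variable true exactly when the $j$-th prime divides $m$. Every assignment arises from some $m\in[0,W_0]$, where $W_0$ is the product of the primes used.

A clause depends only on $m\bmod P$, where we take $P$ to be $30$ times the product of its primes. Listing the residues that falsify each clause gives polynomially many *forbidden classes* $r+P\mathbb Z$, with $0\le r<P$ and $P$ polynomially bounded. The formula is satisfiable exactly when some integer avoids all of them.

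Let $\eta'$ be a small constant multiple of $\eta$, and put
$$W=W_0/\eta',\qquad\xi=W\vartheta/s^3 .$$
We construct two families of words. In each case, $p_i$ is the final reference point.

**Words that confine $\theta$ to $I_s$.** Take the seed followed by the first $k$ gates of the run in Lem. 11, for each $k\le k_1$. Here $k_1$ is chosen with $\rho\le L_{k_1}s^3\le C\rho$. By (7), the distance from the final reference point is $\asymp L_k|\vartheta|$ whenever this product is small.

If $s^3<|\vartheta|\le\rho$, some $k$ has $\rho/C_0\le L_k|\vartheta|\le\rho$, so the inequalities in b) hold. If $0\le\xi\le W_0$, all the distances are $O(\eta')$.

**Words that test a forbidden class.** Use Lem. 11 to store approximately
$$\zeta_0=2^{-n_1}\,2\pi(\xi-r)/P,$$
and apply $\zeta\mapsto2\zeta^2-1$ a total of $n_1\ge2$ times. In exact arithmetic, the result on $I_s$ is
$$\cos(2^{n_1}\arcsin\zeta_0)=\cos\frac{2\pi(\xi-r)}P+O(W^34^{-n_1}).$$
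Let $c_P=\cos(3\pi/(2P))$, and take $n_1=O(\log(WP))$ sufficiently large. The result is then at least $c_P+P^{-2}$ if $\operatorname{dist}(\xi,r+P\mathbb Z)\le\frac12$. It is at most $c_P-P^{-2}$ if this distance is at least $1$.

To widen this gap, let $G(z)=1-z^2$ and $z_*=(\sqrt5-1)/2$. On $[0,1]$, the map $G\circ G$ is increasing. Its only fixed points are the attracting points $0,1$ and the repelling point $z_*$. Apply $G$ a total of $2n_2$ times to
$$z=z_*+(\zeta-c_P)/4\in[0,1].$$
For suitable $n_2=O(\log(P/\eta'))$, the result is at least $z_*$ in the first case and lies in $[0,\eta']$ in the second. The first application, including the affine substitution, is a quadratic with $A=-\frac1{16}$ and $\zeta_*=c_P-4z_*$. Thus Lem. 12 covers every step.

All exact intermediate values lie in $[-1,1]$, and each quadratic is $8$-Lipschitz on $[-2,2]$. The accumulated error is therefore at most $9^{n_1+2n_2}s^{1/3}$. Choose $s$ so that, for every class, this is at most $\eta'$ and Lem. 11 applies. Then $\log(1/s)$ is polynomially bounded. The stored value satisfies $\frac12\le\zeta\le2$ in the first case and $|\zeta|\le2\eta'$ in the second.

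Finally, start a run at the point $p$ of Definition 10, with $v_0^\perp=\mathbf t/\|\mathbf t\|$, and stop when $L_k\|\mathbf t\|\asymp\rho$. Here $a_0=\|\mathbf t\|\zeta+O(s^2)$ and $e_0=O(s^2)$. For small $\rho$, Lem. 9a) shows that the final distance is $\asymp\rho$ in the first case and $O(\eta')$ in the second.

**Conclusion.** For a), choose $\theta$ so that $\xi$ is an integer in $[0,W_0]$ avoiding all forbidden classes. For b), the first family covers $\theta\notin I_s$. If $\theta\in I_s$, an integer nearest to $\xi$ lies in a forbidden class, and the second family applies. ∎

### 5.2 Encoding Two Formulas in One Record

The words built near one parameter value have uncontrolled effects at the other. We remove these effects in one direction by steering, and in the other by using the difference in decay rates.

**Proposition 14.** *Fix distinct rational interior points $\theta_1,\theta_2\in S_U$ and $\delta>0$. Given 3-CNF formulas $\Psi_1,\Psi_2$ and an integer $R\ge2$, one can compute a number $\varepsilon\in(0,1)$ and a record with all $y_i=0$, in time polynomial in $|\Psi_1|$, $|\Psi_2|$ and $R$, with these properties.*

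a) *If $\Psi_j$ is satisfiable, some $\theta$ within $\delta$ of $\theta_j$ has $|g(\phi(t_i,x,\theta))|\le\varepsilon$ for all $i$ and all $x\in X$.*

b) *If $(x,\theta)\in X\times\Theta$ has $|g(\phi(t_i,x,\theta))|\le R\varepsilon$ for all $i$, then for some $j$, $|\theta-\theta_j|\le\delta$ and $\Psi_j$ is satisfiable.*

*The clock and $\varepsilon$ depend only on $R$, with $\varepsilon\ge R^{-O(1)}$. The number $N_s$ is polynomial in $|\Psi_1|$, $|\Psi_2|$ and $\log R$.*

**Proof.** By (A1), we may label the points so that $\alpha(\theta_1)<\alpha_-<\alpha_+<\alpha(\theta_2)$ for some $\alpha_\pm$. Let $T$ be a large integer, chosen below, and let $\eta\asymp e^{-\alpha_+T}$ be rational.

**Steering.** Given $x_1,x_2\in K$, we can compute a digital word of fixed length with $\|\Phi_w(x_j,\theta_j)\|\le\eta$ for both $j$. First wait until Lem. 6d) applies to the pair. Then search a grid of mesh $O(\eta)$ in the fixed-dimensional set of input levels, and apply Lem. 6c). This takes time polynomial in $1/\eta$ and needs only $q=O(1/\eta)$. These words are bi-Lipschitz in $x$ and Lipschitz in $\theta$, with a common constant $C_3\ge1$.

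Let $C_2$ serve in Prop. 13 for both points. Fix $\rho$ so small that states of norm at most $2C_2C_3\rho$ stay within $r_1$ of the origin during any wait. Then fix $\delta'\le\min\{\delta,\rho/(4C_2C_3^2)\}$ so that Lem. 6a) holds, with rates $\alpha_\pm$, within $\delta'$ of the respective points. We take $T$ large enough that $\eta\le\delta'$.

**Blocks.** We form three kinds of words, called blocks.

1. Apply Prop. 13 to $(\theta_2,\Psi_2,\eta)$. Follow each $w_i$ by the steering word for the pair $(\Phi_{w_i}(0,\theta_1),p_i)$. Let $T'$ be the greatest length of these blocks.

2. Apply Prop. 13 to $(\theta_1,\Psi_1,\eta e^{-C(1+T')})$, with $C$ as in Lem. 6e). Follow each $w_i$ by the steering word for $(p_i,0)$ and then by a wait of length $T$.

3. Let $\theta$ be at distance at least $\delta'$ from both points. By Lem. 6d), some input levels return the copies at $\theta_1,\theta_2$ from $0$ to $0$, and take the copy at $\theta$ from $0$ to a nonzero point of norm less than $r_1$. The last property persists for nearby parameters and levels. By compactness, finitely many fixed boxes of levels serve all such $\theta$. Search and digitize within each box to obtain a block that returns the copies at $\theta_1,\theta_2$ to within $\eta$ of $0$.

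Suppose for now that every block starts from $0$.

If $\Psi_j$ is satisfiable, take $\theta$ from Prop. 13a). Its own blocks and the blocks of kind 3 end within $O(\eta)$ of $0$. For $j=1$, so do the blocks of kind 1, because $|\theta-\theta_1|\le\eta e^{-C(1+T')}$. For $j=2$, so do the blocks of kind 2, because their final wait shrinks all of $K$ to size $O(e^{-\alpha_+T})$.

If $\Psi_j$ is unsatisfiable and $|\theta-\theta_j|\le\delta'$, take the word given by Prop. 13b). After steering, the norm of the state is at most $2C_2C_3\rho$ and at least
$$\frac{\rho}{C_2C_3}-C_3\delta'-\eta\ge\frac{\rho}{2C_2C_3}.$$
By Lem. 6a), the block ends with norm in $[ce^{-\alpha_-T},r_1]$. If $\theta$ is at distance at least $\delta'$ from both points, a block of kind 3 has the same property.

**The record.** Concatenate the blocks. Follow each by a wait of length $\tau_0$, and sample at both ends of this wait. Precede each block by a wait long enough to make the effect of its initial state on these samples $O(\eta)$, for all initial states in $K$ and all $\theta$. By Lem. 6a) and e), polynomially long waits suffice.

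By Lem. 6b), claim a) holds with $\varepsilon=C\eta$. Every parameter excluded in b) produces a sample of magnitude at least $c'e^{-\alpha_-T}-O(\eta)$. Since $\alpha_-<\alpha_+$, this exceeds $R\varepsilon$ for a suitable $T=O(\log R)$. The size bounds follow. ∎

**Proof of Thm. 3.** Choose $\theta_1,\theta_2,\delta$ with $|\theta_1-\theta_2|>2(d+\delta)$. Suppose at least one of $\Psi_1,\Psi_2$ is satisfiable. Apply Prop. 14 with $R\ge2\sqrt{N_s}$. A polynomially bounded $R$ suffices, because $N_s$ grows only polylogarithmically in $R$.

Choose a tolerance $\epsilon\in[\varepsilon^2/2,\varepsilon^2]$. By Prop. 14a), $\min L_{ls}\le\epsilon$. Any point with loss at most $\min L_{ls}+\epsilon$ has all residuals at most $2\sqrt{N_s}\,\varepsilon\le R\varepsilon$. By Prop. 14b), a solution of $\mathrm{LS}(d)$ is therefore within $d+\delta$ of a point $\theta_j$ with $\Psi_j$ satisfiable. This is the nearer of the two points.

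Now take any 3-CNF formula, and let $\Psi_1,\Psi_2$ be its restrictions to the two values of its first variable. Keep the selected restriction and repeat, imposing the assumed polynomial time limit on each call. If the formula is satisfiable, this produces a satisfying assignment. Checking the assignment decides 3-SAT. ∎

**Proof of Thm. 4.** By Markov's inequality, the noise vector has norm less than $10\sqrt{N_s}\,\sigma$ with probability at least $0.99$. The fitted output vector is within twice this norm of the true one. This proves the first claim.

For the second, consider a 3-CNF formula with exactly one satisfying assignment. For any variable, exactly one of its two restrictions is satisfiable. Apply Prop. 14 to this pair with $R\ge1+2000N_s^{3/2}$. Use points as in the previous proof, reducing the localization radius to at most $\delta/2$. Let $\theta^*$ be given by part a), and set $\sigma=100N_s\varepsilon$. By part b), the experiment is $\delta$-informative.

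The mean of the data has norm at most $\sqrt{N_s}\,\varepsilon$, so their law is within total variation distance $1/100$ of pure noise. We can thus simulate the data, to as many digits as the estimator reads, without knowing $\theta^*$. Repeated calls and a majority vote recover each variable with high probability. By the Valiant–Vazirani theorem [14], a randomized polynomial-time algorithm that solves all uniquely satisfiable formulas implies NP = RP. ∎

**Remark 1.** The penalized formulation in [1] splits the record into intervals of fixed length and penalizes the jumps between them. For fixed $\theta$, it couples only consecutive states. A grid and dynamic programming therefore solve it globally, in time polynomial in the record size, the penalty weight and the inverse accuracy. By Thm. 3, no polynomially bounded weight and inverse accuracy can ensure that its approximate minimizers solve $\mathrm{LS}(d)$, unless P = NP.

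## 6 Conditions for Polynomial-Time Estimation

We now prove Thm. 5. The point is to pass from bounded sensitivity at rest to bounded sensitivity at every reachable state.

**Proof of Thm. 5.** Near the origin, the flow is contractive in the coordinates of Lem. 7. Small inputs keep solutions from $0$ in this region, so $U_*>0$. Now let $U<U'<U_*$.

**Correcting small jumps.** The linearization of (1) along any solution is controllable on $[0,1]$. Indeed, if an adjoint solution satisfies $l(t)^Tb\equiv0$, differentiation gives $l(t)^T\partial_xf\,b\equiv0$, and hence $l=0$.

Solutions on $[0,1]$ that start in $K$ with amplitude $U$ form a compact set in the uniform norm. Their controllability Gramians are therefore uniformly positive definite. The second derivatives of the endpoint with respect to the input are uniformly bounded. By the inverse function theorem, there is $r>0$ such that any such endpoint can be displaced by any vector of norm at most $r$, using amplitude $U'$.

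**Shortening trajectories.** Partition $K$ into finitely many cells of diameter at most $r$. Let $x$ be reachable from $0$ with amplitude $U$. After adding an initial wait, we may assume that it is reached at a positive integer time. Follow this trajectory for one time unit, correcting the endpoint to the last integer-time state that lies in the same cell. Continue from that state in the same way. No cell is used twice, so $x$ is reached with amplitude $U'$ in a time bounded independently of $x$ and $\theta$.

**Bounding the loss.** Since $S_{U'}=\emptyset$, Lem. 7 bounds the derivative of every word of amplitude $U'$ from $0$. The shortened trajectory has a bounded inverse derivative. By the chain rule, $\|\partial_x\Phi_w(x,\theta)\|\le C$ for every reachable $x$ and every word $w$. Variation of constants then gives $\|\partial_\theta\phi(t,x,\theta)\|\le Ct$.

Thus $L_{ls}$ has a Lipschitz constant on $X\times\Theta$ that is polynomial in the record size. A grid in these at most three variables, evaluated by Lem. 6e), solves $\mathrm{LS}(0)$. ∎

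## 7 Examples

We verify the assumptions for two standard models. In both, every parameter value is sensitive at sufficient amplitude.

### 7.1 The Duffing Oscillator and the Effect of Input Amplitude

Consider
$$\ddot y+\theta\dot y+y+y^3=u,\qquad\Theta\subset(0,2).$$
Assumption (A1) follows from the energy function and LaSalle's principle, with $\alpha=\theta/2$. Adding a small multiple of $y\dot y$ to the energy proves (A2). The determinant in Thm. 5 has absolute value $1$.

The variational equation is $\ddot z+\theta\dot z+k(t)z=0$, with $k=1+3y^2$. Starting from $(z,\dot z)=(0,1)$, take $k=1$ until $\dot z$ first vanishes, at a height $z_1>0$. Then take $k=\Omega^2$ until $z$ next vanishes. At that time, $\dot z=-\Omega z_1(1+o(1))$ as $\Omega\to\infty$. For large $\Omega$, the transition matrix thus has spectral radius greater than $1$.

This property persists when the step function $y=\sqrt{(k-1)/3}$ is approximated in $L^2$ by a smooth function that vanishes near both ends. The input $u=\ddot y+\theta\dot y+y+y^3$ is then a loop, so $\theta\in S_U$ for some $U$. The sets $S_U$ are open and increasing, and $\Theta$ is compact. Hence $S_U=\Theta$ for all large $U$.

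We conclude that $0<U_*<\infty$. For experiments that start near rest, estimating the damping takes polynomial time when $U<U_*$ and is NP-hard when $U>U_*$. For large $U$, it is NP-hard to improve on the worst-case error of the midpoint by any fixed amount.

### 7.2 The FitzHugh–Nagumo Neuron with Unit Stimulus

Consider
$$\dot x_1=x_1-\tfrac13x_1^3-x_2+u,\qquad\dot x_2=\theta(x_1-0.8x_2+0.7),\qquad y=x_1,$$
with $\Theta=[0.06,0.10]$ and $U=1$. Up to the unit of time, $\theta=0.08$ gives the model used in [1].

For constant $u$, the equilibrium potential $v$ solves $u=\frac78+\frac14v+\frac13v^3$. At rest, $v_0\approx-1.1994$, and we measure the state and output from their rest values. The Jacobian there has trace $1-v_0^2-0.8\theta<0$ and discriminant $(1-v_0^2+0.8\theta)^2-4\theta<0$. Thus the rest state is a focus with $\alpha'=0.4$. The function $x_1^2+x_2^2/\theta$ proves (A2), and the determinant in Thm. 5 equals $\theta$.

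By the Poincaré–Bendixson theorem, global stability follows if there are no closed orbits. We use the classical comparison argument for Liénard equations. The unforced model can be written as $\dot v=z-F(v)$, $\dot z=-G'(v)$, where
$$F=\tfrac13v^3-\gamma v,\qquad G=\theta\big(\tfrac1{15}v^4+0.1v^2+0.7v\big),\qquad\gamma=1-0.8\theta .$$
Suppose $F$ and $G$ both agree at two distinct points with sum $\Sigma$. Equality of $F$ gives $\Sigma^2\le4\gamma<4$. Equality of $G$ then gives
$$0.7+0.1\Sigma+\Sigma(6\gamma-\Sigma^2)/15=0.$$
This is impossible, since the last two terms have total magnitude at most $0.2+4\sqrt2/15<0.7$. As $F'(v_0)>0$, it follows that at equal values of $G$, the function $F$ is larger to the right of $v_0$ than to the left.

On the right and left halves of a closed orbit, $G$ defines functions $G_\pm(z)$ with equal endpoint values and $dG_\pm/dz=F-z$. The difference $G_+-G_-$ increases near both endpoints. It must therefore have an interior zero with nonpositive derivative, contradicting the previous paragraph. This proves (A1).

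Finally, the equilibria for $0\le u\le\frac78$ form an arc, and each has a controllable linearization. We can therefore steer along the arc from rest to the equilibrium with $v=0$. Its Jacobian has trace $1-0.8\theta>0$, so $S_1=\Theta$.

Consequently, for stimuli with values in $\{-1,0,1\}$, Problem $\mathrm{LS}(d)$ is NP-hard for every $d<0.02$. For $d=0.02$, it is solved by ignoring the data and returning $0.08$.

## 8 Conclusion

We have shown that global parameter estimation can be intractable with two states and one unknown parameter. Under (A1) and (A2), this happens for every model with unbounded sensitivity, and it affects even coarse estimates from informative data. For these models, a method such as that of [1] cannot be upgraded to one that is both efficient and globally correct on all records, unless P = NP.

The lower bounds concern worst-case inputs with long gaps between samples. They do not cover random inputs, autonomous models, overdamped rest states, or the critical amplitude $U=U_*$.

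## A Auxiliary Facts

In this appendix, we prove Lem. 6.

**a)** Use a norm in which $e^{J(\theta_0)\tau}$ is a scaled rotation. For $(x,\theta)$ near $(0,\theta_0)$, the logarithmic derivative of this norm along the flow lies between $-c'$ and $-c$. By global stability and compactness, all of $K$ enters this neighborhood in bounded time. Bounded-time flows are bi-Lipschitz and fix $0$, which gives both bounds. Compactness of $\Theta$ gives the last assertion.

**b)** Choose $\tau_0$ with $0<\omega(\theta)\tau_0<\pi$ on $\Theta$. Then $e^{J\tau_0}$ has no real eigenvector, so the rows $\nabla g(0)^T$ and $\nabla g(0)^Te^{J\tau_0}$ are independent. Taylor's theorem and compactness give the claim.

**c)** Round the length, and choose the levels successively so that the primitive $\int_0^tu$ is tracked to within $O(1/q)$. The variable $x-b\int_0^tu$ satisfies an ODE that involves the input only through this primitive. Apply Gronwall's inequality to that ODE and its variational equations.

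**d)** It suffices to show that the linearization is controllable. Step functions on a sufficiently fine partition then give a surjective linearized endpoint map, and the implicit function theorem applies.

Each pair $(J(\theta),b)$ is controllable because $J(\theta)$ has no real eigenvector. Distinct parameters have disjoint spectra because $\alpha$ is strictly monotone. The Hautus test therefore covers any finite number of copies.

For the sensitivity system, the linearization is $\dot x=Jx+bu$, $\dot z=J'x+Jz$. A left eigenvector $(l_1,l_2)$ with eigenvalue $\lambda$ satisfies
$$l_2J=\lambda l_2,\qquad l_1(J-\lambda I)+l_2J'=0.$$
Multiplying the second equation by a right eigenvector $v$ for $\lambda$ gives $\lambda'(\theta)\,l_2v=0$. Since $\lambda$ is simple and $\lambda'\neq0$, we have $l_2=0$. Then $l_1$ is a left eigenvector of $J$, so $l_1b\ne0$, as the Hautus test requires.

**e)** The bounds follow from (A2) and Gronwall's inequality. On a bounded set and for constant input, solutions are analytic in a complex time disc of fixed radius. Taylor steps of a fixed smaller length give $m$ correct digits with $O(m)$ terms. Carrying $O(1+|w|)$ additional digits, plus the logarithm of the number of steps, absorbs the growth of errors. See also [15]. ∎
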